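# Partial Monotonicity without Vector Monotonicity: When It Collapses to a Single Index

Claude

*Autonomous unpublished manuscript*

Last updated: January 2027

**Abstract.** Partial monotonicity (PM) is meant to relax Imbens–Angrist monotonicity (IAM) when there are several instruments. It goes beyond vector monotonicity (VM) by letting the direction of one instrument's effect depend on the others. We show that with continuous instruments, this freedom can undo the relaxation entirely. For almost every smooth propensity score, PM implies IAM on any upper contour set that lies in the interior of the support and contains a single critical point. No restriction on individual choice rules is needed. For a quadratic peak, the exceptions are exactly the block-separable indices and those that generate a finite reflection group, and in each of these PM is VM in a derived list of instruments. We give related results for saddles in analytic latent index models, for pairs of examiners with several traits, and for fine grids.

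**Contents**

- A. PM without VM, with continuous instruments
- B. Results for a general propensity score
- C. Results for a single-peaked propensity score
- D. Latent index models
- E. Examiner designs and discrete instruments
- F. Proofs

## A PM without VM, with continuous instruments

Suppose that $J\ge2$ instruments take values in a compact box $\mathcal Z\subset\mathbb R^J$. Let $D_i(z)\in\{0,1\}$ be the treatment that unit $i$ would take at $z$, and let $P(z)=\Pr(D_i(z)=1)$ be the propensity score. Call two points *aligned* if they differ in at most one instrument. With all inequalities understood almost surely, the three assumptions at issue are:

- **IAM on a set $U$:** for all $z,z'\in U$, either $D_i(z)\ge D_i(z')$ or $D_i(z)\le D_i(z')$.
- **PM:** the same holds for all aligned pairs.
- **VM:** $D_i(z)$ is nondecreasing in each instrument, under a fixed ordering of that instrument's values.

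Mogstad, Torgovitsky and Walters (2021) show that IAM forces units to trade off the instruments at a common rate, and they propose PM to avoid this. Given PM, VM amounts to monotonicity of $P$ in each instrument (Goff 2024). So whatever PM adds to VM, it adds at non-monotone propensity scores. Goff (2019, Section A) works this out for two binary instruments: a population with PM but not VM either satisfies IAM, or is drawn from one list of seven compliance groups. We take up the question for instruments with rich support. The following is maintained throughout.

**Assumption 1.** *$P$ is $C^2$ on a neighborhood of $\mathcal Z$, and $0<P<1$.*

Say that **PM collapses on $U$** if every population that has propensity score $P$ and satisfies PM also satisfies IAM on $U$. This is a property of the first stage alone.

To see how a collapse can occur, call an aligned pair with equal propensity scores a *tie*. Under PM the same units are treated at both ends of a tie, since nested events of equal probability coincide. Now let the instruments be temperature and rainfall, measured from the weather at which take-up is highest, with
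$$P(z)=\Phi(-z_1^2-z_2^2+0.6\,z_1z_2).$$
Replacing $z_1$ by $0.6z_2-z_1$ gives a tie, as does replacing $z_2$ by $0.6z_1-z_2$. Doing one and then the other rotates each elliptical contour through $2\arccos(0.3)$, which is an irrational multiple of $\pi$. The treated set is therefore constant on a dense subset of each ellipse inside $\mathcal Z$. PM also makes it continuous in $z$, so it is constant on the ellipse. Different ellipses can be compared along an axis, and IAM follows.

The results below establish how far this goes.

1. For analytic $P$, a finiteness condition on ties determines, almost everywhere, whether PM lets the instruments move linearly independent groups of units (Theorem 1).
2. For almost every smooth $P$, with any number of instruments, PM collapses on every interior upper contour set with a single critical point (Theorem 2).
3. For analytic, strongly quasi-concave peaks, the Hessian gives a sufficient condition for collapse. We find all exceptions when $J=2$ or the index is quadratic (Theorems 3 and 4).
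4. In analytic latent index models with a full-support shock, one generic peak or saddle in two instruments forces a common marginal rate of substitution between them on the entire support (Theorem 5).
5. Two examiners with several traits each can produce a collapse without any peak (Theorem 6). Any collapse holds approximately on fine grids (Theorem 7).

The closest econometric results are those of Goff cited above. Mogstad et al. (2024) build instrument-specific marginal treatment effects on PM, and Jiang and Sun (2023) and Kaido and Ponomarev (2026) derive testable inequalities on finite supports. We know of no earlier conditions under which PM with continuous instruments implies IAM. The circle map in the example is classical. John (1941) used it to study the Dirichlet problem for the wave equation, and it is now called the chess billiard (Nogueira and Troubetzkoy 2020). Our general argument is different, and needs neither convex contours nor dense orbits.

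## B Results for a general propensity score

For any group of units $B$ (that is, any event), let $f_B(z)=\Pr(D_i(z)=1,\ i\in B)$. Under PM,
$$0\le f_B(z)-f_B(z')\le P(z)-P(z')\quad\text{for aligned } z,z' \text{ with } P(z)\ge P(z').\tag{1}$$
Hence $f_B$ is Lipschitz, is constant across ties, and satisfies $|\partial_jf_B|\le|\partial_jP|$ almost everywhere (a.e.).

The ratio $\partial_jf_B/\partial_jP$ is the share of group $B$ among the units moved by a small change in instrument $j$. Say that $j$ and $k$ *move the same units* on a set if, for every $B$,
$$\partial_jf_B\,\partial_kP=\partial_kf_B\,\partial_jP\quad\text{a.e. on that set.}$$
This is the homogeneity that IAM imposes and that PM is meant to remove.

The *tie class* of $z$ is the set of points that can be reached from $z$ by a finite chain of ties.

**Theorem 1.**

*(a) Under PM, for any groups $B_1,\dots,B_J$, we have $\det[\partial_jf_{B_a}(z)]_{a,j}=0$ at a.e. $z$ whose tie class is infinite.*

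*(b) Suppose $P$ is analytic and depends on every instrument. For a.e. $z$ whose tie class is finite, there is a population with propensity score $P$ that satisfies PM and has groups for which this determinant is nonzero near $z$. It violates IAM on every neighborhood of $z$.*

*Proof.* See Section F.2. □

**Discussion:** With two instruments and $P$ as in (b), the instruments can move different units precisely where tie classes are finite, up to a null set. If $P$ is strictly increasing in each instrument, every class is a single point. Classes remain finite a.e. if just one instrument is non-monotone, so not every failure of VM causes a collapse. It takes reversals in several instruments to produce infinite chains.

To show that infinite chains are the typical case around a peak, we rule out chains that close up. A *tour* is a cyclic list of $2m\ge4$ distinct points with the same propensity score, in which successive steps change two given instruments alternately. (Such figures are called closed lightning bolts in approximation theory; see Marshall and O'Farrell 1979.)

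**Assumption 2 (few tours).** *The points that lie on some tour form a null set.*

This holds for almost every smooth propensity score, in the following sense.

**Proposition 1.** *Let $v_0$ be $C^2$, let $F$ be strictly increasing, and let $\psi_1,\psi_2,\dots$ be the monomials in $z$. Let $\xi_n$ be independent random variables with densities and $|\xi_n|\le\delta_n$, where $\sum_n\delta_n\|\psi_n\|_{C^2}<\infty$ on a neighborhood of $\mathcal Z$. Then $P=F(v_0+\sum_n\xi_n\psi_n)$ satisfies Assumption 2 with probability one.*

*Proof.* See Section F.3. □

Our main result is then:

**Theorem 2.** *Let Assumption 2 hold, and let $U=\{P>c_0\}$ lie in the interior of $\mathcal Z$.*

*(a) Under PM, all $J$ instruments move the same units on $U$.*

*(b) If $P$ has exactly one critical point in $U$, then PM collapses on $U$.*

*Proof.* See Section F.3. □

**Discussion:** Part (a) allows any number of peaks. Part (b) applies around any nondegenerate interior local maximum, after shrinking the box. Troughs are covered by exchanging treatment and non-treatment, and unbounded supports by taking an increasing sequence of boxes.

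Suppose the instruments also satisfy exclusion and independence. Where PM holds and collapses, the conclusions of Imbens and Angrist (1994) and Vytlacil (2002) all return. Every Wald ratio between points of $U$ is a LATE. Regression on the propensity score within $U$ has nonnegative weights, however the instruments are correlated. The $J$ latent indices of Mogstad et al. (2024) can be replaced by one.

The restrictions return as well. The distribution of $(Y_i,D_i)$ given $Z_i=z$ can depend on $z\in U$ only through $P(z)$. A finding that two instruments yield different marginal treatment effects at the same points would ordinarily be a reason to replace IAM with PM. On $U$, it refutes PM too.

## C Results for a single-peaked propensity score

Theorem 2 does not say which propensity scores are exceptional. We can be explicit under more structure.

**Assumption 3 (single peak).** *$P$ is analytic, and $U=\{P>c_0\}$ is a nonempty convex subset of the interior of $\mathcal Z$. On $U$, $P$ is strongly quasi-concave: $u'\nabla^2P\,u<0$ whenever $u\ne0$ and $u'\nabla P=0$.*

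Each $z\in U$ then has exactly one other tied point $\sigma_j(z)$ in direction $j$, unless $z$ maximizes $P$ on that line, in which case we set $\sigma_j(z)=z$. Let $W$ be the group generated by the involutions $\sigma_1,\dots,\sigma_J$. Call $j$ and $k$ *linked* if $\sigma_j\sigma_k\neq\sigma_k\sigma_j$.

For a Hessian $H$ of $P$, define
$$\kappa_{jk}=\frac{H_{jk}^2}{H_{jj}H_{kk}}.$$
Call a number *resonant* if it equals $\cos^2(\pi q)$ for some rational $q$. There are countably many such numbers. By Niven's theorem, the only rational ones are $0,\frac14,\frac12,\frac34$ and $1$.

**Theorem 3.** *Under Assumption 3:*

*(a) If $W$ is finite, PM does not collapse on $U$.*

*(b) If the links connect all $J$ instruments and some $\sigma_j\sigma_k$ has infinite order, PM collapses on $U$. In particular, when $J=2$, PM collapses on $U$ if and only if $W$ is infinite.*

*(c) Let $H$ be the Hessian at the peak. If $H_{jk}\neq0$, then $j$ and $k$ are linked. If $\kappa_{jk}$ is not resonant, then $\sigma_j\sigma_k$ has infinite order.*

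*Proof.* See Section F.4. □

A single non-resonant pair therefore draws in every instrument connected to it, and second derivatives at one point can settle the matter on all of $U$. In the opening example, $\kappa_{12}=0.09$.

For a quadratic index we can describe PM completely. Let $P(z)=F(-z'Az)$, where $A$ is positive definite and $F$ is analytic with $F'>0$. Let $U=\{z'Az<r\}\subset\mathcal Z$, with $r>0$. For the inner product $\langle u,v\rangle=u'Av$, the map $\sigma_j$ is the orthogonal reflection along the coordinate vector $e_j$.

Partition the instruments into the smallest blocks that make $A$ block diagonal, and let $W_b$ be the group generated by the reflections of block $b$. Define a list $T(z)$ of *derived instruments* as follows.

- If $W_b$ is infinite, the block contributes the single index $-z_b'A_{bb}z_b$.
- If $W_b$ is finite, let $\alpha_1,\dots,\alpha_{|b|}$ be its simple roots and $\omega_1,\dots,\omega_{|b|}$ the dual basis. The block contributes the $|b|$ indices $-\max_{w\in W_b}\langle wz_b,\omega_a\rangle$.

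**Theorem 4.** *For this quadratic $P$:*

*(a) A population with propensity score $P$ satisfies PM on $U$ if and only if it satisfies VM in the derived instruments. That is, $D_i(z')\ge D_i(z)$ whenever $z,z'\in U$ and $T(z')\ge T(z)$ componentwise.*

*(b) PM collapses on $U$ if and only if there is a single block and $W$ is infinite.*

*Proof.* See Section F.5. □

**Discussion:** Around a quadratic peak, PM is always VM in suitable variables, and generically there is only one such variable. The exceptions with a single block are given by the irreducible finite reflection groups
$$A_J,\quad B_J,\quad D_J,\quad E_6,\ E_7,\ E_8,\quad F_4,\quad H_3,\ H_4,\quad I_2(m).$$
For instance, take $z'Az=\sum_{a=1}^{J+1}(z_a-z_{a-1})^2$ with $z_0=z_{J+1}=0$. Then $W$ permutes the $J+1$ increments, and PM says that take-up is Schur-concave in them. The order defined by $T$ is the group majorization order of Eaton and Perlman (1977b).

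One case is not decided by Theorems 3 and 4. This is a non-quadratic peak with $J\ge3$, for which $W$ is infinite but the hypothesis of Theorem 3(b) fails.

## D Latent index models

So far we have placed no structure on individual choice rules. This confines the collapse to the region of closed contours. For example, at a quadratic saddle in two instruments with non-resonant $\kappa_{12}$, almost every chain of ties leaves the box, and Theorem 1(b) applies. The latent index models used in practice are more rigid.

**Assumption 4.** *$D_i(z)=\mathbb 1(V(z,\eta_i)\ge\nu_i)$, where each $V(\cdot,\eta)$ is analytic, and $\nu_i$ has support $\mathbb R$ conditional on $\eta_i$.*

The heterogeneity $\eta_i$ can have any dimension and any distribution. Logit and probit models with random coefficients on polynomial terms are included.

For $U=\{z\in\operatorname{int}\mathcal Z:P(z)>c_0\}$, say that $P$ has *connected contours* on $U$ if, for a.e. $z\in U$, the set $\{z'\in U:P(z')=P(z)\}$ is connected and contains no critical point. When $U$ is not mentioned, it is the whole interior. Write $\nabla_S$ for the gradient in a set $S$ of instruments.

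**Theorem 5.** *Let $P$ be analytic, and let PM and Assumption 4 hold. Suppose that at some interior point $\partial_jP=\partial_kP=0$, $H_{jj}H_{kk}\ne0$, and $\kappa_{jk}$ is not resonant.*

*Let $S$ consist of $j$, $k$, and every other instrument $l$ that has an interior tie $(z,z')$ in direction $l$ such that $\partial_lP(z)\,\partial_lP(z')\ne0$ and the vectors $\nabla_{\{j,k\}}P(z)$ and $\nabla_{\{j,k\}}P(z')$ are linearly independent.*

*Then with probability one, $\nabla_SV(z,\eta_i)$ and $\nabla_SP(z)$ are parallel at every $z\in\mathcal Z$. If $S$ contains all instruments and $P$ has connected contours, IAM holds on all of $\mathcal Z$.*

*Proof.* See Section F.6. □

**Discussion:** Marginal rates of substitution among the instruments in $S$ are thus common to all units everywhere, including regions where the first stage is monotone. At a nondegenerate saddle with $H_{jj}H_{kk}H_{jk}\ne0$, the number $\kappa_{jk}$ lies outside $[0,1]$. The non-resonance condition is then automatic.

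## E Examiner designs and discrete instruments

Suppose each unit is assigned two examiners, described by vectors of traits $x$ and $y$ that range over boxes. Each examiner counts as one instrument. Two assignments are now aligned if they share $x$ or share $y$, and PM is understood accordingly. Let $P_{xy}$ be the matrix of cross partial derivatives.

**Theorem 6.** *Let $P(x,y)$ be analytic. Suppose that at one point where $\nabla_xP\ne0$ and $\nabla_yP\ne0$, there are vectors $u,v$ with*
$$u'\nabla_xP=0,\qquad v'\nabla_yP=0,\qquad u'P_{xy}\,v\neq0.\tag{2}$$
*Then under PM, $\nabla f_B$ is parallel to $\nabla P$ a.e., for every group $B$. If $P$ has connected contours, PM collapses on all of $\mathcal Z$.*

*Proof.* See Section F.7. □

Condition (2) says that replacing the second examiner by an equally lenient one changes the local ranking of first examiners. It requires at least two traits per examiner. An example is $P=\Phi(x_1y_1+x_2y_2-c)$ on $[1,2]^4$, with $u=(y_2,-y_1)$ and $v=(x_2,-x_1)$. Its contours are connected, because $\{P\le t\}$ and $\{P\ge t\}$ are connected and an open box is unicoherent. The calculation behind Theorem 6 is akin to those in separability theory (Goldman and Uzawa 1964).

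Finally, the results do not depend on exact ties. Consider a product of finite sets of values of each instrument, such that every point of $\mathcal Z$ is within distance $h$ of this grid. Define the largest defier share
$$\Lambda=\sup\ \Pr\big(D_i(z)>D_i(z')\big).$$
The supremum is over grid points $z,z'\in U$ with $P(z)\le P(z')$, and over populations that match $P$ and satisfy PM *on the grid only*.

**Theorem 7.**

*(a) If PM collapses on $U$, with scalar instruments or with examiners, then $\Lambda\to0$ along any sequence of grids with $h\to0$.*

*(b) In the setting of Theorem 4 with $J=2$, write $\kappa_{12}=\cos^2\theta$. Let $\gamma_n$ be the largest gap on the circle between the angles $0,2\theta,\dots,2(n-1)\theta$. Then $\Lambda\le C(nh+\gamma_n^2)$ for every $n\ge1$, where $C$ depends only on $P$ and $\mathcal Z$. In particular, $\Lambda=O(h^{2/3})$ if $\theta/\pi$ is badly approximable.*

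*Proof.* See Section F.8. □

We do not claim that this rate is sharp.

## F Proofs

### F.1 Preliminaries

We use three simple facts repeatedly.

First, an analytic function on a connected open set either vanishes identically or has a null zero set.

Second, $d(z,z')=\Pr(D_i(z)\ne D_i(z'))$ is a pseudometric. It equals $|P(z)-P(z')|$ exactly when $D_i(z)$ and $D_i(z')$ are ordered. Under PM it is Lipschitz, as we see by changing one instrument at a time. So IAM on a set extends to its closure.

Third, suppose finitely many functions $p_g:\mathcal Z\to[0,1]$ average to $P$ with weights $\pi_g$, and that $p_g(z)\ge p_g(z')$ for all aligned pairs with $P(z)\ge P(z')$. Draw $G_i$ from $\pi$ and an independent uniform $\nu_i$, and set
$$D_i(z)=\mathbb 1\big(\nu_i\le p_{G_i}(z)\big).\tag{3}$$
This population has propensity score $P$ and satisfies PM. Group $g$ has $f_g=\pi_gp_g$.

For a set $S$ of instruments, the *$S$-class* of $z$ is its tie class using only directions in $S$.

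**Lemma 1.** *Assume PM. Take $|S|$ groups $B_a$ and a null set $N$, and let $\Delta=\det[\partial_jf_{B_a}]_{a,\,j\in S}$. For a.e. $z$ with $\Delta(z)\ne0$, the $S$-class of $z$ is finite and avoids*
$$E_0=N\cup\bigcup_{j\in S}\{\partial_jP=0\}.$$

*Proof.* The map $\Psi(z)=((f_{B_a}(z))_a,\,z_{-S})$ into $\mathbb R^J$ is Lipschitz and constant on $S$-classes. By the area formula (Evans and Gariepy 1992, Section 3.3), for measurable $E\subset\mathcal Z$,
$$\int_E|\Delta|\,dz=\int_{\mathbb R^J}\#\big(E\cap\Psi^{-1}(t)\big)\,dt.$$
Taking $E=\mathcal Z$ shows that a.e. fiber is finite. Since $|\partial_jf_B|\le|\partial_jP|$, we have $\Delta=0$ a.e. on $E_0$, so $\Psi(E_0)$ is null.

Let $M$ be a Borel null set containing $\Psi(E_0)$ and all values with infinite fibers. Taking $E=\Psi^{-1}(M)$ shows that $\Delta=0$ a.e. on that set. Every other $z$ lies in a finite fiber that avoids $E_0$. □

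A *swap* in direction $l$ is a local analytic diffeomorphism that changes only $z_l$ and preserves $P$. If $P$ is analytic and $\partial_lP\neq0$ at both ends of a tie $(z,z')$ in direction $l$, the implicit function theorem gives a swap $\tau$ with $\tau(z)=z'$. Its graph contains all ties in that direction near $(z,z')$. This includes the case $z=z'$, where $\tau$ is the identity.

**Lemma 2.** *Let $\tau$ be a swap in direction $l\notin S$, and let $f=f\circ\tau$ be differentiable at $z$ and at $z'=\tau(z)$. Suppose $\partial_lP(z)\ne0$, and that $\nabla_SP(z)$ and $\nabla_SP(z')$ are linearly independent. If $\nabla_Sf(z)=\lambda\nabla_SP(z)$ and $\nabla_Sf(z')=\lambda'\nabla_SP(z')$, then $\partial_lf(z)=\lambda\,\partial_lP(z)$.*

*Proof.* Put $\mu=\partial_lf(z)/\partial_lP(z)$ and $g=f-\mu P$, so that $g=g\circ\tau$ and $\partial_lg(z)=0$. The chain rule gives first $\partial_lg(z')=0$, and then $\nabla_Sg(z)=\nabla_Sg(z')$. That is,
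$$(\lambda-\mu)\nabla_SP(z)=(\lambda'-\mu)\nabla_SP(z').$$
By independence, $\lambda=\mu$. □

**Lemma 3.** *Let $P$ have connected contours on $U=\{z\in\operatorname{int}\mathcal Z:P(z)>c_0\}$. Call a contour in $U$, or its level, good if it is connected and has no critical point.*

*(i) A Lipschitz $f$ with $\nabla f$ parallel to $\nabla P$ a.e. on $U$ is constant on each good contour.*

*(ii) If PM holds and $D_i(z)=D_i(z')$ whenever $z,z'$ lie on the same good contour, then IAM holds on the closure of $U$.*

*(iii) The same conclusion follows if PM holds and all instruments move the same units on $U$.*

*Proof.* (i) Near a regular point, take $P$ as one of the coordinates. The derivatives of $f$ in the remaining coordinates vanish a.e., so $f$, being Lipschitz, does not depend on them. Thus $f$ is locally constant on a good contour.

(ii) For a good level $c$, let $A_c$ be the event of being treated at that level. Join $z,z'\in U$ by the path that changes the coordinates one at a time. For a.e. pair, every corner of this path that lies in $U$, including the endpoints, has a good level.

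Suppose $P(z)\le P(z')$, and list the corner levels in $[P(z),P(z')]$ in increasing order. For consecutive levels $c<c'$, some segment of the path has one end with $P\le c$ and the other with $P\ge c'$. It contains points at both levels, so PM gives $A_c\subset A_{c'}$. Hence $D_i(z)\le D_i(z')$. Thus $d(z,z')=|P(z)-P(z')|$ for a.e. pair, and by continuity for every pair.

(iii) For $z,z'$ on a good contour, apply (i) to $f_B$ with $B=\{D_i(z)=1\}$. This gives $D_i(z')\ge D_i(z)$. By symmetry, (ii) applies. □

**Lemma 4.** *Let $P$ be analytic, with Hessian $H$ at an interior point $z^*$. If $\partial_jP(z^*)=0$ and $H_{jj}\ne0$, there is a swap in direction $j$ that fixes $z^*$ and has derivative*
$$r_jx=x-2\frac{(Hx)_j}{H_{jj}}e_j.$$
*If this holds for both $j$ and $k$, then on the $(j,k)$-plane $r_jr_k$ has determinant $1$ and trace $4\kappa_{jk}-2$. Its eigenvalues there are roots of unity if and only if $\kappa_{jk}$ is resonant.*

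*Proof.* The divided difference
$$G(z,t)=\frac{P(t,z_{-j})-P(z)}{t-z_j}=\int_0^1\partial_jP\big(z_j+s(t-z_j),z_{-j}\big)\,ds$$
is analytic. It vanishes at $(z^*,z_j^*)$, where $\partial_tG=\partial_jG=H_{jj}/2$ and $\partial_kG=H_{jk}$ for $k\ne j$. Solving $G=0$ for $t$ gives the swap and its derivative. On the $(j,k)$-plane,
$$r_j=\begin{pmatrix}-1&-2H_{jk}/H_{jj}\\0&1\end{pmatrix},\qquad r_k=\begin{pmatrix}1&0\\-2H_{jk}/H_{kk}&-1\end{pmatrix},$$
which gives the determinant and trace. The eigenvalues are $e^{\pm2\pi iq}$ exactly when $4\kappa_{jk}-2=2\cos2\pi q$, that is, when $\kappa_{jk}=\cos^2\pi q$. □

### F.2 Proof of Theorem 1

Part (a) is Lemma 1 with $S=\{1,\dots,J\}$. For (b), we discard two null sets and then construct the population.

*Step 1: a.e. class is regular.* The set $E_1=\partial\mathcal Z\cup\bigcup_j\{\partial_jP=0\}$ is compact and null.

If $N$ is compact and null, so is the set of points tied to a point of $N$. Compactness is clear. For nullity, on a.e. line $\ell$ in direction $j$ both $N\cap\ell$ and $E_1\cap\ell$ have length zero. Then $P(N\cap\ell)$ is null, and so is its preimage in $\ell\setminus E_1$, where $P$ is locally invertible. Now apply Fubini's theorem.

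Iterating from $N=E_1$ shows that a.e. tie class avoids $E_1$.

*Step 2: closed chains act trivially.* The graphs of countably many swaps cover all ties outside $E_1$. Their finite compositions form a countable family of analytic maps. On each component of its domain, such a map is either the identity or has a null set of fixed points. So for a.e. $z$, every composition of swaps that fixes $z$ is the identity near $z$.

*Step 3: nearby classes.* Fix $z$ with both properties and with finite class $\{z^0=z,\dots,z^n\}$. Choose compositions of swaps $g_a$ with $g_a(z)=z^a$, taking $g_0$ to be the identity. If a swap $\tau$ takes $z^a$ to $z^b$, Step 2 gives $\tau\circ g_a=g_b$ near $z$.

We claim that for $u$ in a small ball $O$ around $z$, the class of $u$ is $\{g_0(u),\dots,g_n(u)\}$. Otherwise there are $u_m\to z$ and points $u_m'$, tied to $g_a(u_m)$ in a fixed direction, that differ from every $g_b(u_m)$. By compactness, a subsequence of $u'_m$ converges to a point tied to $z^a$, which is some $z^b$. Local uniqueness of swaps then gives $u_m'=\tau(g_a(u_m))=g_b(u_m)$ for large $m$, a contradiction.

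Shrink $O$ so that the $g_a$ map it diffeomorphically onto disjoint sets avoiding $E_1$.

*Step 4: the population.* Let $\chi$ be smooth with compact support in $O$. Define $\varphi=\chi\circ g_a^{-1}$ on $g_a(O)$, and $\varphi=0$ elsewhere. This function is smooth and constant on tie classes. So on any line $\ell$ in direction $j$ we can write $\varphi=k_\ell(P)$, for a function $k_\ell$ on the interval $P(\ell)$.

Near a value attained on $\ell\cap\bigcup_ag_a(O)$, the function $k_\ell$ is differentiable, and
$$|k_\ell'|\le L:=\max_j\ \sup_{\operatorname{supp}\varphi}|\partial_j\varphi/\partial_jP|<\infty.$$
Any other value lies outside the compact set $P(\ell\cap\operatorname{supp}\varphi)$, so $k_\ell$ vanishes near it. Hence $k_\ell$ is $L$-Lipschitz, and for small $\epsilon$ the functions $P\pm\epsilon\varphi$ can be used in (3).

For each $j$, construct $\varphi_j$ from a $\chi$ that equals the $j$th coordinate near $z$. Use (3) with $2J$ equally likely groups and the functions $P\pm\epsilon\varphi_j$. Their gradients at $z$ are $\nabla P\pm\epsilon e_j$, which span $\mathbb R^J$. So some $J$ of the groups have a nonzero determinant near $z$. Under IAM near $z$, each $f_g$ would be a function of $P$ there, and all these gradients would be parallel. □

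### F.3 Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Write $v=v_0+\sum_n\xi_n\psi_n$, which has the same tours as $P$. Fix a pair of instruments and a length $2m$. In those two coordinates a tour has the form
$$(x_1,y_1),\ (x_2,y_1),\ (x_2,y_2),\ \dots,\ (x_m,y_m),\ (x_1,y_m),$$
and any of its points can be listed first. Including the other coordinates, such lists of distinct points are parametrized by an open subset of $\mathbb R^{2m+J-2}$.

Let $\xi\in\mathbb R^K$ collect the coefficients of the monomials of degree below $2m$, and condition on the rest. These monomials interpolate arbitrary values at any $2m$ distinct points. So the $2m-1$ equations stating that $v$ is constant on the list have a derivative of full rank in $\xi$. Their solutions form a $C^1$ manifold of dimension
$$(2m+J-2)+K-(2m-1)=J+K-1.$$
The projection of this manifold onto the first point and $\xi$ is therefore null in $\mathbb R^{J+K}$. By Fubini's theorem, for a.e. $\xi$ the points on such tours form a null set. Since $\xi$ has a density, a countable union over pairs and lengths completes the proof. □

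*Theorem 2(a).* Fix $j,k$ and $B$, and let $\Delta=\partial_jf_B\,\partial_kP-\partial_kf_B\,\partial_jP$. Apply Lemma 1 with $S=\{j,k\}$, with $B$ and the whole population as the two groups, and with $N$ the set of points on tours.

In each $(j,k)$-plane, the critical values of $P$ are null by Sard's theorem. So are the noncritical points at which those values are taken. By Fubini's theorem, it suffices to show that no $z\in U$ has both of the following properties:

- its $S$-class is finite and avoids $E_0$;
- $P(z)$ is a regular value of $P$ on the $(j,k)$-plane through $z$.

Suppose $z$ has both. Its contour in that plane is compact and avoids $\partial\mathcal Z$, so $z$ lies on a simple closed curve $\Gamma$ on which $P$ is constant. Let $K$ be the finite, nonempty intersection of $\Gamma$ with the $S$-class of $z$.

At any $w\in K$ both partial derivatives are nonzero, so $\Gamma$ crosses both axis-parallel lines through $w$. Since $\Gamma\setminus\{w\}$ is connected and has points on both sides of each line, it meets each line. These intersections are tied to $w$, and so belong to $K$.

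Form a graph whose vertices are the horizontal and vertical lines meeting $K$, with each point of $K$ an edge joining its two lines. The graph is finite, simple and bipartite, and every vertex has degree at least two. It therefore contains a cycle, whose edges form a tour. This contradicts $K\cap N=\emptyset$.

*Theorem 2(b).* Every component of $U$ contains a local maximum. So $U$ is connected, and its critical point $z^*$ is the unique maximizer of $P$. The flow of $\nabla P/|\nabla P|^2$ identifies $U\setminus\{z^*\}$ with the product of any one contour and the interval $(c_0,P(z^*))$. Since $J\ge2$, the set $U\setminus\{z^*\}$ is connected, and hence so is each contour. Now apply part (a) and Lemma 3(iii). □

### F.4 Proof of Theorem 3

Along any line in $U$, every critical point of $P$ is a strict maximum, and $P$ tends to $c_0$ at both ends. So $\sigma_j$ is well defined. Its $j$th coordinate is the unique zero of the function $G(z,\cdot)$ in Lemma 4. This zero is simple, so $\sigma_j$ is analytic on $U$. Tie classes in $U$ are the orbits of $W$.

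**(a)** All these classes are finite, so Theorem 1(b) applies.

**(b)** We begin with the pair $j,k$, and then add the other instruments. No positive power of $\sigma_j\sigma_k$ is the identity, so by analyticity its periodic points form a null set. Thus a.e. $\{j,k\}$-class in $U$ is infinite. By Lemma 1, $j$ and $k$ move the same units on $U$.

Let $S\supset\{j,k\}$ be a maximal set such that $\nabla_Sf_B$ is parallel to $\nabla_SP$ a.e. on $U$, for every $B$. Suppose $S$ omits some instrument. Then some $l\notin S$ is linked to some $m\in S$. By analyticity, the vectors $\nabla_SP(z)$ and $\nabla_SP(\sigma_lz)$ are either independent a.e. or dependent everywhere.

In the first case, Lemma 2 with $\tau=\sigma_l$ allows $l$ to be added to $S$. This contradicts maximality.

In the second case, let $s$ be the $l$th coordinate of $\sigma_l$. Differentiating $P=P\circ\sigma_l$ gives
$$\partial_lP(\sigma_lz)\,\nabla_Ss(z)=\nabla_SP(z)-\nabla_SP(\sigma_lz).$$
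So $\nabla_Ss$ is parallel to $\nabla_SP$ a.e., and by continuity everywhere.

Take $z\neq\sigma_mz$ and hold $z_{-S}$ fixed. The contour through $z$ in this slice is the boundary of a convex body of dimension $|S|\ge2$. It is connected, and $\nabla_SP\ne0$ on it. Hence $s$ is constant on it, and $s(\sigma_mz)=s(z)$. The points $\sigma_lz$ and $\sigma_l\sigma_mz$ are then distinct, differ only in coordinate $m$, and have the same propensity score. So $\sigma_l\sigma_mz=\sigma_m\sigma_lz$. This holds on a dense set, which contradicts the link between $l$ and $m$.

Thus $S$ contains every instrument, and Lemma 3(iii) gives the collapse. When $J=2$, the group $W$ is infinite exactly when $\sigma_1\sigma_2$ has infinite order, and the two instruments are then linked.

**(c)** At the peak, $\sigma_j$ has derivative $r_j$. If $\sigma_j$ and $\sigma_k$ commute, so do the two matrices in Lemma 4, which forces $H_{jk}=0$. If $\sigma_j\sigma_k$ has finite order, so does $r_jr_k$, and $\kappa_{jk}$ is resonant. □

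### F.5 Proof of Theorem 4

**(a)** Each component of $T$ is concave and $W$-invariant. If $z,z'$ differ only in coordinate $j$ and $P(z')\ge P(z)$, then $z'$ lies on the segment from $z$ to $\sigma_jz$. So $T(z')\ge T(z)$. Thus VM in $T$ implies PM on $U$.

Conversely, assume PM on $U$, and let $f=f_B$. Then $f$ is continuous and $W$-invariant on $U$. Call any $W$-image of a normalized coordinate vector a *root*. By (1) and invariance, for each root $\alpha$,
$$f(z+t\alpha)\le f(z)\quad\text{if } t\ge0,\ \langle z,\alpha\rangle\ge0,\ \text{and both points lie in } U.\tag{4}$$

Each $W_b$ acts irreducibly on the coordinates of its block. Indeed, a $\sigma_j$-invariant subspace either contains $e_j$ or is orthogonal to it, and the block is minimal. We now use two published facts.

- An infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group (Eaton and Perlman 1977a).
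- For a finite reflection group, each orbit has exactly one point $z^+$ in the chamber $\{x:\langle x,\alpha_a\rangle\ge0\text{ for all }a\}$, and $z^+-wz^+$ is a nonnegative combination of simple roots for every $w$ (Humphreys 1990, Section 1.12).

For an infinite block, the first fact shows that $f$ depends on $z_b$ only through its length. Designate one of the block's normalized coordinate vectors as its simple root, and the half-line it spans as its chamber. For a finite block, the second fact shows that the derived instruments are minus the coordinates of $z_b^+$ in the basis of simple roots.

Let $K$ be the product of the chambers. Given $z,z'\in U$, we may replace both by representatives in $K$ without changing $f$ or $T$. The inequality $T(z')\ge T(z)$ then says that $z-z'$ is a nonnegative combination of simple roots.

Shift both points by a small vector in the relative interior of $K$. The shifted points can be joined, within $K\cap U$, by a path of short positive steps along simple roots that stays close to the segment between them. By (4), $f$ does not increase along this path. Letting the shift vanish gives $f(z)\le f(z')$. Choosing $B=\{D_i(z)=1\}$ yields $D_i(z')\ge D_i(z)$.

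**(b)** With a single infinite block, $T=-z'Az$ and part (a) gives IAM. With a single finite block, Theorem 3(a) applies.

With several blocks, write $z'Az=Q_1+Q_2$, where $Q_1$ and $Q_2$ involve disjoint nonempty sets of instruments. Let $\varphi=\chi(Q_1,Q_2)$, where $\chi\neq0$ is smooth with compact support in $\{q_1>0,\ q_2>0,\ q_1+q_2<r\}$. Only one of $Q_1,Q_2$ varies along an axis-parallel line. So $|\varphi(z)-\varphi(z')|\le L|P(z)-P(z')|$ on aligned pairs, for some constant $L$.

Use (3) with two equal groups and the functions $P\pm\epsilon\varphi$. IAM fails on $U$ because $\varphi$ is not a function of $P$: it vanishes somewhere on every contour, but not identically. □

### F.6 Proof of Theorem 5

At a tie, $D_i(z)=D_i(z')$. By the full support of $\nu_i$, this gives $V(z,\eta_i)=V(z',\eta_i)$ almost surely. Apply this to a countable dense set of ties. By continuity, for almost every $\eta$ the function $f=V(\cdot,\eta)$ is constant across all ties. Fix such an $\eta$ and put
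$$g=\partial_jf\,\partial_kP-\partial_kf\,\partial_jP.$$

Since $\kappa_{jk}\ne1$, the $2\times2$ Hessian in $(j,k)$ at the given point is nonsingular. Each nearby $(j,k)$-plane therefore has a nearby critical point of $P$, depending analytically on the plane. The corresponding $\kappa_{jk}$ is analytic and is not identically equal to any resonant number. So it is non-resonant for a.e. nearby plane.

Fix such a plane, with the origin at its critical point, and suppose $g$ does not vanish identically on it. Let $g_0\ne0$ be the lowest homogeneous term of its Taylor series. The swaps of Lemma 4 preserve both $f$ and $P$, so each of them satisfies $g=(g\circ\sigma)\det D\sigma$. Since $\det r_j=\det r_k=-1$,
$$g_0\circ r_j=g_0\circ r_k=-g_0.\tag{5}$$

Hence $g_0$ is invariant under $r_jr_k$. In complex eigencoordinates this map is $(a,b)\mapsto(\zeta a,\zeta^{-1}b)$, where $\zeta$ is not a root of unity. Its invariant homogeneous polynomials are the multiples of powers of $ab$. The Hessian form $x'Hx$ is a nonzero invariant, so $g_0$ is a multiple of a power of $x'Hx$. But $r_j$ preserves that form, which contradicts (5).

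Thus $g$ vanishes on a set of positive measure, and hence everywhere.

For any other $l\in S$, apply Lemma 2 to the swap through the given tie and the pair $\{j,k\}$. Its hypotheses hold on an open set. There the $2\times2$ minors of $(\nabla_{\{j,k,l\}}f,\nabla_{\{j,k,l\}}P)$ vanish, so they vanish everywhere. Since $\nabla_{\{j,k\}}P\ne0$ a.e., it follows that $\nabla_Sf$ and $\nabla_SP$ are parallel a.e., and by continuity everywhere.

The last claim follows from parts (i) and (ii) of Lemma 3. □

### F.7 Proof of Theorem 6

Consider the vector fields
$$X_1=(\partial_{x_b}P)\,e_{x_a}-(\partial_{x_a}P)\,e_{x_b},\qquad X_2=(\partial_{y_d}P)\,e_{y_c}-(\partial_{y_c}P)\,e_{y_d}.$$
Any two points on an integral curve of such a field form a tie. So $X_1f=X_2f=0$ a.e., for $f=f_B$. Where $\nabla_xP$ and $\nabla_yP$ are nonzero, which is a.e., these fields span their orthogonal complements. Thus a.e. there are scalars $\lambda,\mu$ with
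$$\nabla_xf=\lambda\nabla_xP,\qquad\nabla_yf=\mu\nabla_yP.$$
By (2) and analyticity, the indices can be chosen so that $q=X_1'P_{xy}X_2\ne0$ a.e.

Since $f$ is Lipschitz, $X_1f=X_2f=0$ also as distributions. Hence $[X_1,X_2]f=0$ as a distribution, and so a.e. Here
$$[X_1,X_2]=X_1(X_2)-X_2(X_1),$$
where each field differentiates the coefficients of the other. The first term has only $y$ components, and the second only $x$ components. Differentiating $X_2P=0$ along $X_1$, and $X_1P=0$ along $X_2$, gives
$$X_1(X_2)'\nabla_yP=-q,\qquad X_2(X_1)'\nabla_xP=-q.$$
Therefore $0=[X_1,X_2]f=(\lambda-\mu)q$, and $\lambda=\mu$ a.e.

PM for examiners implies PM for the individual traits, so Lemma 3(iii) gives the collapse. □

### F.8 Proof of Theorem 7

**(a)** Suppose not. Then along grids with $h\to0$ there are populations, and points $z_n,z_n'\in U$ with $P(z_n)\le P(z_n')$, such that $B_n=\{D_i(z_n)>D_i(z_n')\}$ has probability $\pi_n\ge\delta>0$. Also $\pi_n\le\max P<1$. The function $f_n=f_{B_n}$ satisfies (1) on its grid, along with
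$$0\le f_n\le\pi_n,\qquad0\le P-f_n\le1-\pi_n,\qquad f_n(z_n)=\pi_n,\qquad f_n(z_n')=0.$$

The $f_n$ have a common Lipschitz constant. Extend them to $\mathcal Z$ with the same constant. Along a subsequence, $f_n\to f$ uniformly and $(\pi_n,z_n,z_n')\to(\pi,z,z')$, and the displayed relations pass to the limit.

So does (1). Rounding each instrument to the grid preserves alignment, and (1) is equivalent to the closed condition $|2\Delta f-\Delta P|\le|\Delta P|$ on differences across aligned pairs.

Now use (3) with the functions $f/\pi$ and $(P-f)/(1-\pi)$ and weights $\pi$ and $1-\pi$. The resulting population satisfies PM on $\mathcal Z$, and hence IAM on the closure of $U$. Since $P(z)\le P(z')$, this gives $\pi=f(z)\le f(z')=0$, a contradiction.

**(b)** Extend $D_i$ to $\mathcal Z$ by rounding each instrument to the grid. Then $d(z,z')\le|P(z)-P(z')|+Ch$ on aligned pairs, and hence $d(z,z')\le C(|z-z'|+h)$ on all pairs.

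In the geometry given by $A$, contours are circles and $\sigma_1\sigma_2$ is a rotation through $\pm2\theta$. Fix a ray of the line fixed by $\sigma_1$. From any $z\in U$, at most $2n$ ties lead to a point within angle $\gamma_n$ of this ray. One more move, in direction $e_1$, projects that point onto the line. The projection changes $P$ by $O(\gamma_n^2)$, and lands within $O(\gamma_n^2)$ of the point where the ray meets the circle. So any two points on one circle satisfy $d\le C(nh+\gamma_n^2)$.

Every circle meets the first coordinate axis, whose points are aligned. Therefore, for all $z,z'\in U$,
$$d(z,z')\le|P(z)-P(z')|+C(nh+\gamma_n^2).$$
For grid points with $P(z)\le P(z')$ we have $d(z,z')=P(z')-P(z)+2\Pr(D_i(z)>D_i(z'))$, which gives the bound.

If $\theta/\pi$ is badly approximable, then $\gamma_n=O(1/n)$. Take $n=\lceil h^{-1/3}\rceil$. □
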